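# Preemptive Fixed-Width Scheduling Is Optimal up to a Constant for One Speedup Function, but Not for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler for parallel jobs may resize its jobs at every instant, or it may run all of them on one fixed number of cores. Berg, Dorsman and Harchol-Balter showed that the second option loses nothing for exponential job sizes in a many-core limit at special loads. They left optimal scheduling with general job sizes open.

We determine the optimal mean response time for general job sizes up to an absolute constant factor, and we attain it with a single fixed width. We assume Poisson arrivals, i.i.d. sizes with finite mean, and one concave speedup function. Preemption, time-sharing and migration are free. Sizes may be known, unknown, or revealed gradually. The constant, which is large, does not depend on the number of cores, the load, the speedup function, the size distribution, or the scheduler's information.

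With two speedup functions the theorem fails: even one width per class can lose a factor $\Omega(\sqrt{\log n})$ on $n$ cores. If every class has load at least $\gamma\le 1/3$, the worst-case loss of a common width is $\Theta(1/\gamma)$.

## 1 Introduction

### The Value of Resizing Jobs

A scheduler that can resize jobs has two uses for that power. It can spread the cores evenly, which keeps the machine efficient. It can also concentrate them on jobs that are likely to finish soon.

With exponential sizes and one speedup function, only the first use matters. Berg, Dorsman and Harchol-Balter [1] proved that equal sharing (EQUI) is then optimal. They also showed that a well-chosen fixed width matches EQUI as the number of cores grows, at certain critical loads.

With general sizes the two uses conflict. EQUI is no longer optimal, and [1, Section 2.3] observes that the optimal policy is out of reach even numerically. It is therefore unclear whether the success of fixed widths is a general fact or a feature of memoryless jobs. We show that, up to a constant factor, it is general when there is one speedup function.

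### Prior Work

Exact optimal policies are known in special cases. One is heSRPT [2], for known sizes, power-law speedup and no arrivals. With arrivals, most results are asymptotic. Berg, Moseley, Wang and Harchol-Balter [3] treat exponential classes whose speedup is linear up to a cap. Li, Harchol-Balter and Berg [4] prove that one width per class is optimal in the mean-field limit, for general sizes and concave speedups. In that limit queueing vanishes and sizes become irrelevant. We know of no published constant-factor guarantee for general concave speedups and general sizes that holds at every load and system size.

For sequential jobs on $c$ servers, SRPT and Gittins keep $O(c\log\frac1{1-\rho})$ more jobs on average than an optimal pooled server [5, 6, 7]. That logarithm is too large for our purpose, so we build a different policy. We do borrow the stopping problem and the relation between work and job counts from [6]. The idea of holding work back to keep cores busy later appears in [1, 3, 8].

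Under adversarial arrivals, constant ratios are obtained with extra resources [9]. Without them no constant ratio is possible, even for sequential jobs of known size [10].

### Our Model

The machine has $n$ identical, divisible cores and starts empty. Jobs arrive as a Poisson process of rate $\Lambda$. A job has size $X>0$, with $\mathbb E X<\infty$. On $y$ cores it completes work at rate $s(y)$. The function $s$ is continuous, concave and non-decreasing, with $s(0)=0$ and $s(1)=1$.

What is known about a job after $z$ units of work is a $\sigma$-field $\mathcal F_z$. The filtration $(\mathcal F_z)$ is complete and right-continuous, and $X$ is a stopping time. Sizes are *known* if $X$ is $\mathcal F_0$-measurable, and *unknown* if only completion is observed. Jobs, together with their information, are i.i.d.

A *policy* may reallocate cores at any time and may randomize. It knows the model, but it cannot see the future. Formally:

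1. Its actions up to time $t$ are independent of the jobs arriving after $t$.
2. Given the arrival times, the other jobs and the policy's coins, the work done on a job by time $t$ is a stopping time of that job's filtration.

A *fixed-width policy* divides the machine into $c$ chunks of $k=n/c$ cores. A job in service runs on exactly one chunk. Chunks may time-share, and a preempted job may resume on another chunk. Thus job $i$ runs at rate $\theta_i s(k)$, where $0\le\theta_i\le1$ and $\sum_i\theta_i\le c$. By concavity, this is a special case of a general policy. The fixed-width policies of [1] also forbid migration, and ours do not.

#### The Problem

Let $N(t)$ be the number of jobs present, and put
$$N^\pi=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E N(t')\,dt'.$$
Following Little's law, we define the mean response time of a policy $\pi$ as $N^\pi/\Lambda$. Let $N^{\rm OPT}$ and $N^{\rm FW}$ be the infima over all policies and over fixed-width policies, with the same information. We want to estimate and compare them.

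### Contributions

#### Contribution 1: The Optimum for General Job Sizes

For one speedup function, Section 2 defines an explicit quantity $B$ from single-job stopping problems and a minimization over $c$. We prove that $N^{\rm OPT}\ge B/156$ (Theorem 3.2). The proof treats the benefit of resizing as occasional overtime on a single server.

#### Contribution 2: One Width Suffices

We give a fixed-width policy, Paced-Chunk, which shows that $N^{\rm FW}\le CB$ for an absolute constant $C$. So in the model above, $N^{\rm OPT}$, $N^{\rm FW}$ and $B$ agree up to absolute constants (Theorem 4.5).

#### Contribution 3: Multiple Speedup Functions

If every class has load at least $\gamma\le1/3$, a common width loses a factor $O(1/\gamma)$, and this order is tight (Theorem 5.1). Without that condition, two exponential classes can force a loss of $\Omega(\sqrt{\log n})$, even when each has its own width (Theorem 5.2).

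All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Levels of Work

We first sort each job's work by how quickly it leads to a completion.

### 2.1 Defining the Levels

Suppose a job may be abandoned for a penalty $2^j$, where $j\in\mathbb Z$. Let $S_j$ be the largest stopping time $\tau\le X$ that minimizes
$$\mathbb E\tau+2^j\,\mathbb P(\tau<X).$$
This is the stopping problem behind the Gittins index. For known sizes, $S_j=X\mathbf 1\{X\le2^j\}$. For unknown sizes, $S_j=\min(X,z_j)$ for a constant $z_j\in[0,\infty]$.

We call the work between $S_{j-1}$ and $S_j$ *level $j$*. A job's last level is $J=\min\{j:S_j=X\}$.

**Lemma 2.1.** *The $S_j$ exist, are non-decreasing in $j$, and tend to $0$ as $j\to-\infty$. The level $J$ is finite, and*
$$2^{j-1}\mathbb P(J=j)\le\mathbb E[S_j-S_{j-1}]\le2^j\,\mathbb P(J=j).\tag{1}$$
*For every stopping time $\alpha$,*
$$\mathbb E[(S_j-\alpha)^+\mid\mathcal F_\alpha]\le2^j\mathbf 1\{\alpha<S_j\},\qquad \sum_j2^{-j}\,\mathbb E[(S_j-\alpha)^+\mid\mathcal F_\alpha]\le2\cdot\mathbf 1\{\alpha<X\}.\tag{2}$$

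*Proof.* See Appendix 7.1. ∎

Let $W_j(t)$ be the unfinished work of levels at most $j$ in the system. Applying (2) to each job gives, under every policy,
$$\mathbb EW_j(t)\le2^j\,\mathbb EN(t),\qquad\sum_j2^{-j}\,\mathbb EW_j(t)\le2\,\mathbb EN(t).\tag{3}$$
The second bound is a dyadic, one-sided form of the identity in [6].

### 2.2 The Benchmark

With $c$ chunks, the machine has capacity $H(c)=c\,s(n/c)$. Whenever $c$ is fixed, we rescale time so that this capacity is $1$. Put
$$\lambda=\frac{\Lambda}{H(c)},\quad\rho=\lambda\,\mathbb EX,\quad\delta=1-\rho,\quad\sigma_j=1-\lambda\,\mathbb ES_j,\quad M_j=\lambda\,\mathbb ES_j^2.$$
The numbers $\sigma_j$ decrease from $1$ to $\delta$. Define
$$G=\sum_{j\in\mathbb Z}\frac{M_j}{2^j\sigma_j},\qquad B=\inf_{c\in\mathbb N:\ \rho<1}\,(c\rho+G).$$
Both $\rho$ and $G$ depend on $c$, and $B=\infty$ if no $c$ qualifies. The term $c\rho$ counts jobs in service, while $G$ measures queueing. For unknown exponential sizes of mean $1$, for example, $G=4\rho/\delta$.

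**Lemma 2.2.** *If $\rho<1$, then $G\le4\rho/\delta$ and $\ln(1/\delta)\le\lambda\,\mathbb E[X/\sigma_J]\le2G$.*

*Proof.* Since $S_j^2=2\int_0^\infty(S_j-z)^+dz$, (2) gives $\sum_j2^{-j}M_j\le4\rho$. This proves the first claim.

Let $\Gamma=\lambda\mathbb E[X/\sigma_J]$, which is finite. All of a job's work lies in levels at most $J$, so
$$\Gamma\ge\sum_j\frac{\sigma_{j-1}-\sigma_j}{\sigma_j}\ge\ln\frac1\delta .$$
Together with (1), the first inequality gives $\lambda\mathbb E[2^J/\sigma_J]\le2\Gamma$. Now $X\le2^J/4+S_J^2/2^J$, and so $\Gamma\le\Gamma/2+G$. ∎

## 3 A Lower Bound for All Policies

A general policy can exceed the capacity $H(c)$ by running more than $c$ jobs at once. We call the excess *overtime*. We show that overtime cannot remove most of the queue if its average is at most $\delta$, however it is timed. We then choose $c$ so that this condition holds.

Fix a policy with $N^\pi<\infty$. Choose times $t_i\to\infty$ at which $\mathbb EN(t_i)$ is bounded. Pass to a subsequence along which the expected time averages used below converge, and write a bar for their limits. Then $\bar N\le N^\pi$.

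By (3), work of levels at most $j$ is completed at the average rate at which it arrives. Letting $j\to\infty$, the same holds for all work, and for any designated part of it. We call this *flow balance*.

### 3.1 Overtime Helps by at Most a Constant

**Lemma 3.1.** *Suppose the total work rate is at most $1+v(t)$, where $v\ge0$ and $\bar v\le1-\rho$. Then $\rho<1$ and $G\le24\bar N+64$.*

*Proof.* Assume first that $\rho<1$. Restrict $j$ to a finite range, and let $G'$ be the corresponding partial sum of $G$. Set $\ell=(4\bar N+16)/\delta$ and, for $w\ge0$,
$$V(w)=\max\Big\{\sum_j\big(p_jw_j-2^{j-1}\sigma_jp_j^2\big):\ p\ge0,\ \sum_jp_j\le\ell\Big\}.$$
This is a quadratic potential whose total slope is capped at $\ell$. It is continuously differentiable, and its gradient is the maximizer $p$. That maximizer satisfies $p_j\le w_j/(2^j\sigma_j)$. Equality holds when $\Phi(w):=\sum_j2^{-j}w_j$ is at most $\ell\delta$.

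Between arrivals, $V(W(t))$ falls at rate at most $\sum_jp_j+\ell v(t)$.

For an arriving job, put $Z_j=\sum_{i\ge j}2^{-i}S_i$. Raise $p_j$ by $S_j/(2^j\sigma_j)$ for every $j$ with $\Phi(w)+Z_j\le\ell\delta$. The new vector is feasible, because $\sigma_j\ge\delta$. Using it in the definition of $V$ gives
$$V(w+S)-V(w)\ge\sum_jp_jS_j+\sum_j\frac{S_j^2}{2^{j+1}\sigma_j}\Big(1-\frac{\Phi(w)+Z_j}{\ell\delta}\Big).$$

By (2), $\mathbb E[Z_j\mid\mathcal F_{S_j}]\le2^{1-j}S_j+2$, and
$$\mathbb ES_j^3=6\int_0^\infty z\,\mathbb E(S_j-z)^+dz\le3\cdot2^j\,\mathbb ES_j^2.$$
Hence $\mathbb E[S_j^2Z_j]\le8\,\mathbb ES_j^2$. Also $\sum_j\sigma_jp_j\le\Phi$. The drift of $V$ is therefore at least
$$-\Phi-\ell v+\frac{G'}2\Big(1-\frac{\Phi+8}{\ell\delta}\Big).$$

By (3), $\bar\Phi\le2\bar N$. Moreover $\mathbb EV(W(t_i))$ is bounded, since $V(w)\le\ell\max_jw_j$. Averaging gives
$$0\ge-2\bar N-(4\bar N+16)+G'/4.$$
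Letting the range grow proves the bound on $G$.

If $\rho=1$, then $\bar v=0$. Rescale time so that the nominal capacity is slightly larger. The case just proved and Lemma 2.2 then bound $\ln(1/\delta)$ for arbitrarily small $\delta>0$, which is impossible. ∎

### 3.2 Choosing the Width

**Theorem 3.2.** *With one speedup function, every policy satisfies $N^\pi\ge B/156$.*

*Proof.* We may assume that $N^\pi<\infty$.

If $\bar N<1/2$, take $c=1$. Each job then runs at rate at most $1$, so $\rho\le\bar N$ by flow balance. Lemma 2.2 gives $B\le9\bar N$.

Otherwise let $c$ be a power of two in $[2\bar N,4\bar N]$. By concavity of $s$, any $N$ jobs have total rate at most $H(N)$ in the original time units. The function $H$ is concave and non-decreasing. Its tangent at $c$ therefore bounds the rescaled work rate by
$$1+\beta\,(N(t)-c)\quad\text{for some }\beta\ge0.$$
Flow balance gives $\rho\le1+\beta(\bar N-c)\le1-\beta\bar N$. So Lemma 3.1 applies with $v(t)=\beta N(t)$, and
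$$B\le4\bar N+24\bar N+64\le156\bar N.\qquad∎$$

## 4 Paced-Chunk: A Fixed-Width Policy

Once $c$ is fixed, the constraints are that the total rate is at most $1$ and each job's rate is at most $1/c$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, whenever $\rho<1$, some policy obeying these constraints has $N^\pi\le C(c\rho+G)$.*

Let $m=\lceil\max(c,G,m_0)\rceil$, where $m_0$ is a large absolute constant. We use that $m$ is large without further comment.

Suppose first that $\delta\ge1/(2m)$. Serve each of the $N$ jobs at rate $\min(1/c,1/N)$. By insensitivity [11], the mean number of jobs is that of an $M/M/c$ queue. It is at most $c\rho+\rho/\delta=O(c\rho+G)$.

From now on $\delta<1/(2m)$. It suffices to achieve $N^\pi=O(m)$ with every job's rate at most $1/m$. By Lemma 2.2, $\delta\ge e^{-2m}$.

Most of the work will run under processor sharing in a *front* stage. The rest will go to a small *back* server that uses priorities. The difficulty is that the front's unused capacity comes in bursts too wide for one job, and very little of it may be lost. We therefore delay some work in the back, so that enough jobs are on hand to absorb these bursts.

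### 4.1 The Policy

**Slack.** Each job draws an independent uniform $\zeta\in(0,1)$. Its level-$j$ work is given the *slack* $\sigma_j+\zeta(\sigma_{j-1}-\sigma_j)$. For $x\in(\delta,1)$, the work of slack greater than $x$ is an initial part of the job. It ends at a stopping time $S\langle x\rangle$, and $\lambda\mathbb ES\langle x\rangle=1-x$.

Let $j(x)=\min\{j:\sigma_j\le x\}$ and $r(x)=2^{j(x)}$. Since $S\langle x\rangle\le S_{j(x)}$ and $G\le m$,
$$\lambda\,\mathbb E\big[S\langle x\rangle^2\big]\le m\,x\,r(x).\tag{4}$$
By (1), with $|\cdot|$ denoting length,
$$\lambda\,\mathbb P(J=j,\ S\langle x\rangle<X)\le2^{1-j}\,\big|(\sigma_j,\sigma_{j-1})\cap(0,x)\big|.\tag{5}$$

For $x/2>\delta$, let $Y=S\langle x/2\rangle-S\langle x\rangle$. Then
$$\lambda\,\mathbb EY=x/2,\qquad\lambda\,\mathbb P(Y>0)\le2x/r(x),\qquad\lambda\,\mathbb EY^2\le x\,r(x/2).\tag{6}$$
The second bound sums (5). The third integrates (2) over the stopping times $S\langle x\rangle+z$, on the events $\{Y>z\}$.

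Cauchy–Schwarz also gives $\lambda\mathbb EY^2\ge x\,r(x)/8$. With (4), this yields
$$r(y)\ge\frac{x\,r(x)}{8my}\qquad(\delta<y\le x/2).\tag{7}$$

**The front.** Put $x_0=1/(2m)$, $j_0=j(x_0)$ and $a=\frac{511}{512}x_0$. A job's first $S\langle x_0\rangle$ units of work run in the front. When the front holds $N_f$ jobs, each runs at rate $\min(1/m,(1-a)/N_f)$. This leaves *spare capacity*
$$u(t)=\big(1-a-N_f(t)/m\big)^+.$$
Jobs that leave the front unfinished enter the back. Write $M=\lambda\mathbb E[S\langle x_0\rangle^2]$.

**Pools.** Let $P=\lceil\log_2m\rceil$. There are *shallow* pools $p=0,\dots,P$, with $x_p=2^{-p}x_0$, followed by one *deep* pool $*$, with $x_*=m^{-12}$. We omit any pool with $x_p/2\le\delta$. A job's *segment* $p$ is its work between $S\langle x_p\rangle$ and $S\langle x_p/2\rangle$.

Each pool has a quota $b_p$, a period $\tau_p=32b_p/x_p$, a head count $K_p$ and a quantum $q_p=b_p/K_p$. The analysis also uses a window length $L_p$. Set $b=10^4M/x_0$. For shallow pools,
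$$b_p=(3/2)^p\,b,\qquad K_p=\big\lceil m^{2/3}+32b_p/r(x_p)\big\rceil .$$
Thus $\tau_p=3^p\tau_0$. Write $[y]$ for the least number of the form $3^i\tau_0$ that is at least $y$, and put $L_p=[m^4r(x_p/2)]$. For the deep pool,
$$K_*=20m,\qquad\tau_*=[m^{15}L_P],\qquad b_*=x_*\tau_*/32,\qquad L_*=m^{14}r(x_*/2).$$

These choices give
$$\sum_pK_p=O(m),\qquad q_p\le\frac{r(x_p)}{32},\qquad L_p\ge\frac{64K_p\,r(x_p/2)}{x_p}.\tag{8}$$
Indeed, (4) gives $b_p/r(x_p)\le10^4(3/4)^pm$ for shallow pools, and $x_P\ge1/(4m^2)$. For the deep pool, $q_*\le m^6r(x_P/2)$, while (7) gives $r(x_*)\ge m^9r(x_P/2)/64$. Also $M\le r(x_0)$, so $\tau_P\le m^4r(x_0)$.

**Pacing.** Suppose a job leaves the front at time $d$. Its work at position $z$ is *released* at time
$$R(z)=d+\sum_p\tau_p\big\lfloor Y_p(z)/q_p\big\rfloor,$$
where $Y_p(z)$ is the amount of segment $p$ that precedes $z$.

**The back server.** This server has rate $a$. Among jobs whose current position is released, it serves one at the lowest level. Ties go to the job that left the front first.

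**Using spare capacity.** A job in the back at position $z$ is *eligible* for pool $p$ at time $t$ if
$$z<S\langle x_p/2\rangle\quad\text{and}\quad R\big(\min(z,S\langle x_p\rangle)\big)\le t.$$
So pool $p$ may run its own segment ahead of release, but it may run earlier work only after release.

A shallow pool $p$ is *ready* if $u(t)\le m^{-1/3}/2$ and every pool $p'\le p$ has at least $K_{p'}$ eligible jobs. The deep pool is ready if it has at least $K_*$ eligible jobs.

All spare capacity goes to the first ready pool that has received less than $b_p$ in its current period $[i\tau_p,(i+1)\tau_p)$. That pool divides it equally among its $K_p$ oldest eligible jobs. If there is no such pool, the capacity is lost.

A job receives rate at most $1/(2m)$ from a pool and at most $1/(2m)$ from the back server. The policy is therefore feasible. It uses only work already observed.

**Initialization.** The policy simulates a fictitious Poisson past, so that the front is stationary. At time $0$, each fictitious job that has left the front is placed at its first unreleased position, or dropped if it has none. Serving a fictitious job means idling.

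### 4.2 The Front

The front is a symmetric queue. We use the following facts [11, Section 3.3].

- The number $N_f$ is distributed as it would be for exponential sizes of the same mean.
- Given $N_f$, each job's attained work and remaining work have the equilibrium distribution of $S\langle x_0\rangle$.
- For any division of the jobs into finitely many classes, the classes depart as independent Poisson processes.

By the last fact, the departure times, marked with the jobs' complete data, form a marked Poisson process $\Pi$ of rate $\lambda$. Let $A(t)$ be the total attained work in the front. The first two facts give
$$\mathbb EN_f\le m+512/x_0=O(m),\qquad\mathbb EA(t)\le513M/x_0.\tag{9}$$

Read backward in time, the front is the same processor-sharing queue, fed by $\Pi$ and with workload $A(t)$. In particular, $A(t)$ depends only on departures after $t$.

Call a function of $\Pi$ *decreasing* if adding a point never increases it.

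**Lemma 4.2.** *The spare capacities in successive periods of length $\tau_0$ are bounded by i.i.d. decreasing variables $O_0\le\tau_0$ with $\mathbb Ee^{4O_0/b}\le2$.*

*Proof.* Run the reversed queue across one period, starting empty, and let $O_0$ be its unused capacity. The per-job rate is non-increasing in the number of jobs. So adding a job slows every other job, and it never lowers the number present.

It follows that $O_0$ bounds the true spare capacity. It also follows that adding a job with front work $S$ changes $O_0$ by an amount in $[-S,0]$.

The mean work left at the end of the period is at most its stationary value. Hence
$$\mathbb EO_0\le x_0\tau_0/512+513M/x_0.$$
The Poisson concentration bound in Appendix 7.2 now gives
$$\ln\mathbb Ee^{4O_0/b}\le\frac4b\,\mathbb EO_0+\frac{8M\tau_0}{b^2}\le0.25+0.2052+0.0256<\ln2.\qquad∎$$

### 4.3 Little Spare Capacity Is Lost

A *cover at scale $L$* of a rate $\omega(t)\ge0$ is a sequence $\Omega_i\ge\int_{iL}^{(i+1)L}\omega$, $i\ge0$, of decreasing, identically distributed variables. We require them to be independent within each residue class of $i$ modulo $3$.

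Suppose $\mathbb E\Omega\le\eta L/2$, and fix $t\ge0$. Then $\int_I(\omega-\eta)$ is bounded, simultaneously for all intervals $I\subset[0,\infty)$ with an endpoint at $t$, by a decreasing variable of mean
$$O\big(\mathbb E\Omega+\mathbb E\Omega^2/(\eta L)\big).\tag{10}$$
Appendix 7.2 proves this. Put $\varepsilon=\exp(-m^{1/4})$.

**Lemma 4.3.** *There are indicator processes $F_p(t)$ with the following properties.*

1. *A shallow pool $p$ is ready whenever $F_0=\dots=F_p=0$. The deep pool is ready whenever $F_*=0$.*
2. *$\mathbb EF_p(t)\le\varepsilon$ for shallow pools, and $\mathbb EF_*(t)\le e^{-10m}$.*
3. *The block integrals of $F_p$ form a cover at every scale $L\ge L_p$.*

*Proof.* Fix a pool and drop its subscript. A job's segment, of size $Y$, opens at time $R(S\langle x\rangle)$. By the displacement theorem [12], these opening times form a marked Poisson process.

Within time $y$ of the opening, at most $q(y/\tau+1)$ of the segment is released. The pool itself gives the job at most $q(y/\tau+2)$ in that time. Nothing else serves unreleased work in the segment. So the job remains eligible for at least time $\tau(Y-4q)^+/(2q)$ after the opening.

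Truncate this duration at $L$, and count the jobs whose truncated interval contains $t$. The count is Poisson. We have $\tau/(2q)=16K/x$ and $(y-L)^+\le y^2/(4L)$. By (6) and (8), the mean of the count is at least
$$\frac{16K}x\Big(\frac x2-\frac{8qx}{r(x)}\Big)-\frac{64K^2\,r(x/2)}{xL}\ge3K.$$
Let $F_p(t)=1$ when the count is below $K$. This has probability at most $e^{-K/2}$.

A job with front work $S$ spends at least time $mS$ in the front. So $N_f(t)$ is at least the number of jobs that depart within time $\min(mS,L_0)$ after $t$. This count is Poisson, with mean at least
$$m(1-x_0)-m^2M/(4L_0)\ge m-1.$$
Also set $F_0(t)=1$ when this count is below $m-m^{2/3}/2$, which has probability at most $\exp(-m^{1/3}/9)$. Otherwise $u(t)\le m^{-1/3}/2$.

Each $F_p$ is stationary and decreasing. It depends only on the points of one Poisson process within distance $L_p$ of $t$. This gives the third property. ∎

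Say that pool $p$ is *above* level $j$ if $x_p/2>\sigma_j$. Such a pool serves only levels at most $j$, and $r(x_p/2)\le2^j$. Let $\omega_j(t)$ be the spare capacity not taken by pools above level $j$.

**Lemma 4.4.** *For $j\ge j_0$ and $t\ge0$ there are decreasing variables $\Xi_j(t)$ such that $\int_I(\omega_j-\sigma_j/2)\le\Xi_j(t)$ for every interval $I\subset[0,\infty)$ with an endpoint at $t$. Moreover, $\xi_j=\sup_t\mathbb E\,\Xi_j(t)$ satisfies*
$$\sum_{j\ge j_0}2^{-j}\xi_j=O(m).$$

*Proof.* For each period of length $\tau_{p+1}$, define $O_{p+1}$ as the sum of $(O_p-b_p)^+$ over its three subperiods. For each $p\le P$ these variables are i.i.d., decreasing and at most $\tau_p$. Since $(1+2e^{-4})^3<2$, induction from Lemma 4.2 gives
$$\mathbb Ee^{4O_p/b}\le2.$$

Within one period, $O_p$ bounds the capacity that passes pools $0,\dots,p-1$ at times when pool $p-1$ is ready. For $p=0$ all times count. This too follows by induction: pool $p$ is ready only when pool $p-1$ is, and it takes the first $b_p$ units offered while it is ready.

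We distinguish three cases.

*Case 1: the first pool not above $j$ is a shallow pool $p$, possibly an omitted one.* Then $\sigma_j\ge x_p/2$. The rate $\omega_j$ is at most a rate covered by $O_p$, plus $\sum_{p'<p}F_{p'}$.

Apply (10) to the first part with $\eta=\sigma_j/4$. Here $\eta\tau_p\ge4b$, so the contribution is $O(b)$.

Apply (10) to each $F_{p'}$ at scale $L_{p'}$, with $\eta=\sigma_j/(4P+4)\ge m^{-3}$. The contribution is $O(\varepsilon m^3L_{p'})$, which is at most $r(x_{p'}/2)/m$.

*Case 2: all shallow pools are above $j$, but the deep pool is not.* Now $\omega_j$ is bounded by the sum of $P+2$ *sources*. These are $F_0,\dots,F_P$ and the overflow of pool $P$, which is covered by $(O_P-b_P)^+$.

Put $L=L_P$. Each source has a cover at scale $L$ with $\Omega\le L$ and $\mathbb E\Omega\le\varepsilon L$. For the overflow this holds because $b_P/b\ge\sqrt m$.

Since $\sigma_j\ge x_*/2$, we may give each source $\eta=m^{-13}$. By (10), the total contribution is at most $r(x_P/2)$.

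*Case 3: the deep pool is above $j$.* Let $\Sigma$ be the sum of one source's cover over a period $\tau_*$. Each residue class has at most $m^{15}$ terms. By Hölder's inequality,
$$\mathbb Ee^{\Sigma/(3L)}\le(1+2\varepsilon)^{m^{15}}\le2.$$

While ready, the deep pool misses in one period at most the sum, over the sources, of $(\Sigma-b_*/(P+2))^+$. Since $b_*\ge m^3L/32$, each of these variables has first two moments $O(Le^{-m^2})$ and $O(L^2e^{-m^2})$. While the deep pool is not ready, the lost rate is at most $F_*$.

As $\sigma_j\ge e^{-2m}$, we may give each of these $P+3$ parts $\eta=e^{-3m}$. By (10), the total contribution is at most $r(x_*/2)$.

Now multiply by $2^{-j}$ and sum. The $O(b)$ terms give $O(b/r(x_0))=O(m)$. Every other term involves some $r(x_p/2)$ and occurs only when $2^j\ge r(x_p/2)$. Together these terms give $O(1)$. ∎

### 4.4 Proof of Theorem 4.1

**Work in the back.** For $j\ge j_0$, let $Q_j(t)$ be the unfinished work of levels at most $j$ in the back. Among jobs that have left the front, let $U_j(t)$ be the work of those levels that is not yet released, whether or not it has been served.

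By the definition of $R$,
$$\mathbb EU_j\le\sum_p\frac{\tau_p}{q_p}\,\lambda\,\mathbb E\int_{\text{segment }p}(S_j-z)^+dz.$$
Let $D=R(X)-d$ be a job's total release delay. Since $\tau_p/q_p=32K_p/x_p$, (2) and (6) give
$$\sum_j2^{-j}\,\mathbb EU_j\le32\sum_pK_p=O(m),\qquad\lambda\,\mathbb ED\le16\sum_pK_p=O(m).\tag{11}$$

Work done in the front during $[t',t]$ belongs either to jobs that depart in that interval or to jobs still there at $t$. Therefore
$$a(t-t')+\int_{t'}^tu\ \ge\ (t-t')-\big(\text{front work of departures in }[t',t]\big)-A(t).\tag{12}$$

Regard a job's front work as released when it leaves the front. Let $V_j(t)$ be the stationary workload of a server of rate $1-\sigma_j/2$ that receives all work of levels at most $j$ at its release time. Appendix 7.3 shows that $\mathbb EV_j\le M_j/\sigma_j$.

Let $t'$ be the supremum of the times in $[0,t]$ at which the back has no released, unfinished work of these levels. Time $0$ is one such time. During $(t',t)$ these levels are served in the back at rate at least $a+u-\omega_j$. All of their work that is served then, or is unfinished at $t$, is either released in $[t',t]$ or counted in $U_j(t)$. So (12) and Lemma 4.4 give
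$$Q_j(t)\le V_j(t)+U_j(t)+A(t)+\Xi_j(t).\tag{13}$$

**A tagged job.** Consider a job that enters the back at time $d\ge0$ and has last level $J$. All of its work is released by $t_0=d+D$. From then until it leaves, the back server serves only levels below $J$, or level-$J$ work of jobs that entered by time $d$.

If $J=j_0$, the back contains no lower levels. The job then leaves within time $Q_J(t_0)/a$ after $t_0$.

Suppose $J>j_0$, and write $\sigma=\sigma_{J-1}$. Jobs leaving the front in $(t_0,t_0+t]$ have at most $(1-3\sigma/4)t+Z$ work in levels below $J$, where $Z$ is the supremum of the excess over $t$. The Pollaczek–Khinchine formula gives $\mathbb EZ\le2M_{J-1}/\sigma$.

Suppose the job is still present at $t_0+t$. Counting the service of the back server and of the pools above level $J-1$, and using (12), we get
$$\sigma t/4\le Q_J(t_0)+Z+\Xi_{J-1}(t_0)+A(t_0+t).$$
Its remaining stay after $t_0$ is therefore at most
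$$\frac8\sigma\big(Q_J(t_0)+Z+\Xi_{J-1}(t_0)\big)+\int_0^\infty\mathbf 1\{A(t_0+t)\ge\sigma t/8\}\,dt.$$

Substitute (13). By the Mecke formula [12], we may take expectations by adding the tagged job to $\Pi$. This raises $V_J(t_0)$ by at most $X$. It does not raise the variables $\Xi$. It leaves unchanged $U_J(t_0)$, $Z$, and $A$ from time $d$ on.

Put $\hat\sigma=\min(x_0,\sigma_{J-1})$ and $\xi_{j_0-1}=0$. In both cases, given the job's own data, its mean time in the back is at most
$$D+\frac{O(1)}{\hat\sigma}\Big(X+\frac{M_J}{\sigma_J}+\mathbb EU_J+\frac M{x_0}+\xi_J+\xi_{J-1}\Big).$$

**Summing over jobs.** The term $D$ contributes $O(m)$ jobs, by (11). The term $X/\hat\sigma\le X/\sigma_J$ contributes $O(G)$, by Lemma 2.2.

By (5), jobs with last level $j$ enter the back at rate at most $2^{1-j}\min(x_0,\sigma_{j-1})$. The remaining terms thus contribute
$$O(1)\sum_{j\ge j_0}2^{-j}\Big(\frac{M_j}{\sigma_j}+\mathbb EU_j+\frac M{x_0}+\xi_j\Big).$$
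This is $O(m)$, by $G\le m$, (11), (4) and Lemma 4.4. The front also holds $O(m)$ jobs, by (9). ∎

### 4.5 Fixed Width Is Close to OPT

Theorems 3.2 and 4.1 together give the main result.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Consider the model of Section 1, with Poisson arrivals, one concave speedup function, and free preemption, time-sharing and migration. For every number of cores, arrival rate, finite-mean size distribution and information structure,*
$$B/156\ \le\ N^{\rm OPT}\ \le\ N^{\rm FW}\ \le\ C\,B .$$

To obtain such a policy, choose $c$ to minimize $c\rho+G$ within a factor of two, and run the policy of Theorem 4.1 with width $n/c$.

**Remark.** The proof of Theorem 3.2 takes $c$ to be a power of two. Suppose $n$ is also a power of two and $s(y)=y$ for $y\le1$, as in [1]. Then the width can be a whole number that divides $n$. If $c>n$, single cores imitate the $c$ chunks by time-sharing.

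## 5 Multiple Speedup Functions

Now suppose there are finitely many classes, with concave speedup functions $s_i(y)\le y$. The scheduler sees each job's current class. A job may change class finitely many times as it progresses, which allows for phases as in [9]. The *load* of class $i$ is the arrival rate of class-$i$ work divided by $n$.

### 5.1 One Width for All Classes

**Theorem 5.1.** *Let $0<\gamma\le1/3$. If every class has load at least $\gamma$, then $N^{\rm FW}\le O(1/\gamma)\,N^{\rm OPT}$. This order is attained with two classes and exponential sizes.*

*Proof.* Fix a policy with finite mean. Let $N_i(t)$ count its class-$i$ jobs, and let $y_i(t)$ be the number of cores they hold. Flow balance gives $\bar y_i\ge\gamma n$, and hence $\bar N\ge\gamma$. Take $c=\lceil2\bar N/\gamma\rceil$ and $k=n/c$. Then $k\bar N_i\le\bar y_i/2$.

Count a unit of class-$i$ work as $k/(n\,s_i(k))$ units. This change of scale preserves stopping times, and every job now runs at rate $1/c$ on a chunk. Let $e_i=k\,s_i'(k)/s_i(k)\in[0,1]$, using right derivatives. By concavity, the policy's total work rate is at most
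$$v(t)+\frac1n\sum_ie_i\,y_i(t)\le1+v(t),\qquad\text{where } v(t)=\frac kn\sum_i(1-e_i)N_i(t).$$

Flow balance gives
$$\rho\le\bar v+1-\frac1n\sum_i(1-e_i)\bar y_i\le1-\bar v.$$
By Lemma 3.1, $\rho<1$ and $G\le24\bar N+64=O(\bar N/\gamma)$. Theorem 4.1 now gives the upper bound.

For tightness, take $s_1(y)=\min(y,1)$ with load $\gamma$, and $s_2(y)=y$ with load $1-2\gamma$. A common width above $2$ overloads the machine. A width of at most $2$ keeps at least $n/6$ class-2 jobs in service on average.

Alternatively, reserve $\lceil3\gamma n/2\rceil$ cores for class 1 and pool the rest for class 2. As $n\to\infty$, this keeps $\gamma n+O(1/\gamma)$ jobs on average. The ratio is $\Omega(1/\gamma)$. ∎

### 5.2 Does One Width per Class Work?

Separate widths repair the last example, and they are optimal in the mean-field limit [4]. They do not give a constant factor in general.

**Theorem 5.2.** *For every large integer $m$, there is an instance with $n=m^2$ cores and two classes of unknown exponential sizes, with different means, such that $N^{\rm OPT}=O(m)$. Every policy that uses one width per class has $N^\pi=\Omega(m\sqrt{\log m})$, even with preemption, time-sharing and migration.*

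*Proof.* Let $\eta=4/m$, and take
$$s_1(y)=y,\qquad s_2(y)=(1-\eta)y+\eta\min(y,1).$$
Measure work in units of $n$, so that the total rate is at most $1$. Class 1 has mean size $1$ and load $1-1/m$. Class 2 has mean size $m^2$ and load $1/m-1/m^2$.

*A policy that resizes.* Give class 1 a fraction $1-7/(8m)$ of the machine whenever it is present. Class-2 jobs share all other cores equally. Class 1 is then an $M/M/1$ queue, with $\mathbb EN_1\le8m$.

Let $Z=m^2N_2+(1-\eta)N_1$. When $N_2\ge m$, the drift of $Z$ is at most
$$\Big(1-\eta+\frac\eta m-\frac1{m^2}\Big)-\Big(1-\eta+\frac{7\eta}{8m}\Big)=-\frac1{2m^2}.$$
When $N_2<m$, the drift is at most $1$, and $(Z-m^3)^+\le N_1$. Squared jumps of $Z$ accumulate at average rate at most $2(m+1)$.

Averaging the drift of $\frac12((Z-m^3)^+)^2$ shows that the long-run mean of $(Z-m^3)^+$ is at most $2m^2(17m+1)$. So both classes hold $O(m)$ jobs on average.

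*One width per class.* If class 2 has width at least $2$, its efficiency is at most $1-2/m$. It then needs more than a fraction $1/m$ of the machine, which contradicts flow balance. So under any such policy with finite mean, each class-2 job runs at rate at most $2/m^2$.

Put $g=\sqrt{\ln m}/3$, and suppose that $N^\pi\le gm/2$. Let $W$ be the class-1 workload. By memorylessness, $\mathbb EW=\mathbb EN_1$. Markov's inequality shows that $W+N_2\le gm$ for at least half of the time.

Starting from such a time, consider the next $m^2$ time units. With probability at least $1/2$, no class-2 job arrives. Independently, the arriving class-1 work has mean below $m^2$ and variance $2m^2(1-1/m)$. By the Berry–Esseen theorem, it is at most $m^2-4gm$ with probability at least
$$\mathbb P\big(\mathcal N(0,1)\le-3g\big)-O(1/m)=m^{-1/2-o(1)}.$$

When both events occur, the work done in the window is at most
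$$gm+(m^2-4gm)+2gm=m^2-gm.$$
The average work rate therefore falls short of $1$ by at least $m^{-3/2-o(1)}$. Flow balance says that it falls short by exactly $m^{-2}$, a contradiction. ∎

## 6 Conclusion and Future Work

**Summary:** With Poisson arrivals and one concave speedup function, the optimal mean number of jobs is $\inf_c(c\rho+G)$ up to an absolute constant. A preemptive policy that never changes a job's width attains this order, whatever is known about job sizes. With two speedup functions, one width per class can be worse than the optimum by an unbounded factor.

**Limitations and Future Work:** Our constant is very large, and Paced-Chunk is designed for its proof. We have not shown that ordinary Gittins on the chunks has the same guarantee. We also rely on migration, so immediate dispatch as in [1] is not covered. For multiple speedup functions, we do not know whether the rate $\sqrt{\log n}$ is tight. Theorem 5.2 also does not rule out choosing a separate width for each arriving job.

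## 7 Appendix

### 7.1 Proof of Lemma 2.1

Write $f_j(\tau)=\mathbb E\tau+2^j\mathbb P(\tau<X)$. Then
$$f_j(\tau\wedge\tau')+f_j(\tau\vee\tau')=f_j(\tau)+f_j(\tau').$$

Choose $\tau_i$ within $2^{-i}$ of the infimum. By this identity, $\tau_i\wedge\dots\wedge\tau_{i'}$ is within $2^{1-i}$. The path $z\mapsto z+2^j\mathbf 1\{z<X\}$ is right-continuous and lower semicontinuous on $[0,X]$, and it is bounded by $X+2^j$. Taking a decreasing limit and then an increasing limit shows that $\liminf\tau_i$ is a minimizer.

Minimizers are closed under maxima and increasing limits, so a largest one exists.

The identity also gives $f_j(S_j\vee S_{j+1})\le f_j(S_{j+1})$. Raising the penalty preserves this inequality, so $S_j\le S_{j+1}$. Comparing with $\tau=0$ and $\tau=X$ gives $\mathbb ES_j\le2^j$ and $\mathbb P(S_j<X)\le2^{-j}\mathbb EX$. Hence $S_j\to0$ as $j\to-\infty$, and $J$ is finite.

The inequalities $f_j(S_j)\le f_j(S_{j-1})$ and $f_{j-1}(S_{j-1})\le f_{j-1}(S_j)$ are (1).

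It suffices to prove (2) in expectation, because $\alpha$ may be replaced by $\infty$ outside any event of $\mathcal F_\alpha$. Comparing $S_j$ with $S_j\wedge\alpha$ gives the first bound.

For the second, let $\Delta_j=(S_j-\alpha)^+-(S_{j-1}-\alpha)^+$. Comparing $S_j$ with $S_j\wedge(\alpha\vee S_{j-1})$ gives
$$\mathbb E\Delta_j\le2^j\,\mathbb P(J=j,\ \alpha<X).$$
Finally, $\sum_j2^{-j}(S_j-\alpha)^+=2\sum_j2^{-j}\Delta_j$. ∎

### 7.2 Two Probability Bounds

**Poisson concentration.** Let $F$ be a bounded function of a Poisson process with intensity $\mu$. Let $\Delta_xF$ be the change caused by adding the point $x$. Wu [13] proved that
$$\operatorname{Ent}(e^F)\le\mathbb E\Big[e^F\!\int\psi(\Delta_xF)\,\mu(dx)\Big],\qquad\psi(z)=ze^z-e^z+1.$$
For $z\le0$ we have $\psi(z)\le z^2/2$. Suppose that $-g(x)\le\Delta_xF\le0$. Applied to $\theta F$, the inequality bounds the derivative of $\theta^{-1}\ln\mathbb Ee^{\theta F}$ by $\frac12\int g^2d\mu$. Hence, for $\theta\ge0$,
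$$\ln\mathbb Ee^{\theta F}\le\theta\,\mathbb EF+\frac{\theta^2}2\int g^2\,d\mu .$$

**Proof of (10).** An interval that meets $i+2$ blocks has length at least $iL$. Count the two blocks nearest to $t$ in full, and subtract $\eta L$ from each further $\Omega$. Splitting by residue class and by direction gives six random walks, each with drift at most $-\eta L/2$.

By Kingman's bound [14], the mean maximum of such a walk is at most the variance of a step divided by twice the absolute drift. This is at most $\mathbb E\Omega^2/(\eta L)$. The resulting bound is non-decreasing in every $\Omega_i$, so it is a decreasing function of $\Pi$. ∎

### 7.3 Workload with Delayed Releases

Jobs arrive at Poisson rate $\lambda$. Each releases total work $S$ in finitely many batches, at delays determined by its own i.i.d. data. Suppose $\mathbb ES^2<\infty$ and the server has rate $\nu>\lambda\mathbb ES$. We claim that the stationary mean workload is at most
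$$\frac{\lambda\,\mathbb ES^2}{2(\nu-\lambda\,\mathbb ES)}.$$

Keep only the jobs arriving after time $0$, and let $V(t)$ be the workload. Its mean increases to the stationary mean.

A batch finds at most the workload that the other jobs would produce alone, plus the earlier batches of its own job. The Mecke formula therefore gives
$$0\le\tfrac12\,\mathbb EV(t)^2\le\int_0^t\Big((\lambda\,\mathbb ES-\nu)\,\mathbb EV(t')+\tfrac12\lambda\,\mathbb ES^2\Big)dt'.$$
Divide by $t$ and let $t\to\infty$. ∎
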